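\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle#1\right\rangle}

\title{Tight Formal Guarantees on the Robustness\\ of Smooth Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attacks bound the distance of an input to the decision boundary from above, and formal guarantees bound it from below. The known general methods for closing this gap for a deep network take time exponential in the input dimension or in the number of units. We show that for smooth activation functions neither dependence is necessary. Let $H$ be the curvature bound obtained from the local Jacobians of the network, $R$ the Euclidean radius of the perturbations, $\varepsilon$ a tolerance on the margin, and $\kappa=HR^2/\varepsilon$. For every such network and every input, about $\log_2\kappa$ steps of projected gradient descent with Gaussian noise in the backward pass come within $\varepsilon$ of the \emph{globally} optimal attack with probability at least $\frac14e^{-64\kappa^2}$. Restarting this attack yields tight robustness guarantees, for fixed $\kappa$ at the cost of a constant number of passes per class. The order $\kappa^2$ of the exponent is optimal under the gap exponential time hypothesis, and for ReLU networks the problem remains NP-hard. We also give a deterministic approximation scheme which verifies the required local constants by itself.
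\end{abstract}

\section{Introduction}
Since the discovery of adversarial samples \cite{Sze}, the robustness of a classifier has mostly been measured by attacking it, typically with projected gradient descent (PGD) \cite{Mad,CroHei}. An attack which fails proves nothing. Hein and Andriushchenko \cite{HeiAnd} therefore proposed instance-specific lower bounds on the perturbation needed to change the decision. Their bound divides the margin by the local cross-Lipschitz constant, which is the largest gradient norm of a difference of two outputs on a ball around the input. They estimated this constant for Gaussian kernel machines and for softplus networks with one hidden layer, and argued that products of layerwise norms are too crude. They left tight lower bounds for deep networks as their main open problem.

Later methods are either tight or efficient. Complete verifiers \cite{Katz} and their counterparts for smooth activations \cite{Ruan,Shi} branch on inputs or units, and their worst-case bounds are exponential in the input dimension or the number of units. For ReLU networks verification is NP-hard \cite{Katz} and W[1]-hard in the dimension \cite{Froese}. Convex relaxations \cite{WonKol,Faz} run in polynomial time but are in general not tight \cite{Sal}. Randomized smoothing \cite{Coh} and networks which are Lipschitz by design \cite{Anil,Brau} construct classifiers with cheap guarantees, but these guarantees need not match the actual robustness. Closest to us are Sinha, Namkoong and Duchi \cite{Sinha} and Singla and Feizi \cite{SinFei}. They find optimal perturbations of smooth networks when the curvature is so small that a Lagrangian of the problem is convex.

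In this paper we show that the problem stays tractable beyond convexity, and we determine its cost. We work in the setting of \cite{HeiAnd}, with smooth activations and Euclidean distance, but allow arbitrary depth and residual connections. Our main result, Theorem \ref{th:main}, says that PGD becomes a complete method once Gaussian noise is added to the derivatives of the activations during backpropagation. Its probability of success depends on one number $\kappa$. Dimension and width do not appear, and depth enters only through the curvature bound. For the Lagrangian problem the cost is polynomial in the inverse accuracy whenever the curvature exceeds the convexity threshold by any fixed factor (Theorem \ref{th:fast}). Theorem \ref{th:det} gives a deterministic scheme whose cost depends on the true Jacobians on the ball rather than on a product of norms. It also evaluates the local cross-Lipschitz constant of a deep network. Theorem \ref{th:lower} shows that the cost $e^{O(\kappa^2)}$ is optimal. To our knowledge these are the first approximation schemes for the robustness of arbitrary smooth deep networks which are polynomial in both dimension and width. They are worst-case results, and we make no claim that their constants are practical.

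Our proofs borrow several ideas. Paying for injected noise in relative entropy is familiar from PAC-Bayesian bounds \cite{Ney}, and Jacobians between layers replace products of norms in \cite{Aro,WeiMa}. Functions with few essentially different gradients are studied in \cite{ChaDem,Eld}. The Moreau envelope serves as a potential in \cite{DavDru}. Halved step sizes \cite{CroHei} and randomly perturbed networks \cite{Ghost} have been used as heuristics in attacks. The perceptron covering argument of Section \ref{sec:det} follows \cite{Zha}, and coverings of this type are used for optimization in \cite{BraHar}.

\section{Tight Robustness Guarantees for Deep Networks}
Let $f:\R^d\to\R^K$ be a classifier which assigns class $c$ to the input $x$, and let $g_j=f_c-f_j$, $j\neq c$, be its margins. Inputs are restricted to a closed convex set $X\ni x$, for example $[0,1]^d$. We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $B(x,R)$ for the closed Euclidean ball, and $\Pi_C$ for the projection onto a closed convex set $C$. For $\varepsilon\geq0$ define
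\[ \rho_\varepsilon(x)=\inf\Big\{\norm{y-x}\;\Big|\; y\in X,\ \min_{j\neq c}g_j(y)\leq\varepsilon\Big\}. \]
Thus $\rho_0(x)$ is the norm of the minimal adversarial change, and $\rho_\varepsilon(x)$ increases to $\rho_0(x)$ as $\varepsilon\to0$. A number between $\rho_\varepsilon(x)$ and $\rho_0(x)$ is a valid guarantee which is tight up to $\varepsilon$ in the margin. To find one, it suffices to minimize each margin globally, up to $\varepsilon$, over a compact convex set $C$ with
\[ x\in C\subseteq B(x,R). \]
Throughout, $C$ is such a set. It may be an $\ell_p$-ball, in which case $R$ is its Euclidean radius. For upper bounds we count passes through the network and projections, in exact arithmetic.

\subsection{Local Constants of a Deep Network}
We consider networks with $h_0(y)=y$ and
\begin{equation}\label{eq:net}
z_\ell=U_\ell h_{\ell-1},\qquad h_\ell=A_\ell h_{\ell-1}+V_\ell\,\sigma_\ell(z_\ell)\quad(\ell=1,\ldots,L),\qquad f_j=\inner{w_j,h_L}+b_j.
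\end{equation}
Here $\sigma_\ell$ applies a differentiable function $\sigma_{\ell r}$ to the $r$-th coordinate, and every $\sigma'_{\ell r}$ is Lipschitz with constant $\beta_\ell>0$. We put $\beta=\sum_\ell\beta_\ell$ and assume
\[ \norm{U_\ell}\leq1,\qquad\norm{V_\ell}\leq1,\qquad\norm{w_c-w_j}\leq1. \]
This is only a normalization, as scales and biases can be moved into the $\sigma_{\ell r}$ and the outputs can be rescaled. For instance, a layer with weight matrix $W$ and softplus activation $s_\alpha(t)=\frac1\alpha\ln(1+e^{\alpha t})$ has $A_\ell=0$, $V_\ell=I$, $U_\ell=W/\norm W$ and $\beta_\ell=\alpha\norm W^2/4$. The model covers fully connected, convolutional and residual networks with softplus, tanh, GELU or SiLU units.

Let $D_\ell(y)=\diag\big(\sigma_\ell'(z_\ell(y))\big)$. The Jacobian of layer $\ell$ is $J_\ell(y)=A_\ell+V_\ell D_\ell(y)U_\ell$, and the Jacobian from layer $i$ to layer $k$ is $J_{k,i}=J_k\cdots J_{i+1}$, with $J_{i,i}=I$. We define
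\[ \Gamma(C)=\max_{y\in C}\ \max_{0\leq i\leq k\leq L}\norm{J_{k,i}(y)}\;\geq\;1. \]
If all layers are $1$-Lipschitz, then $\Gamma(C)=1$. Section \ref{sec:det} shows how to compute $\Gamma(C)$ up to a factor $4$ in general. In this section $\Gamma$ is any known upper bound on $\Gamma(C)$, and
\[ H=\beta\,\Gamma^3,\qquad \kappa=\frac{HR^2}{\varepsilon}. \]
We fix one margin $g=g_j$ and write $w=w_c-w_j$.

\begin{lemma}\label{le:basic}
For all $u,y\in C$,
\begin{align}
J_{k,i}(u)-J_{k,i}(y)&=\sum_{\ell=i+1}^k J_{k,\ell}(u)\,V_\ell\big(D_\ell(u)-D_\ell(y)\big)U_\ell\,J_{\ell-1,i}(y),\label{eq:tele}\\
\norm{D_\ell(u)-D_\ell(y)}_F&\leq\beta_\ell\,\Gamma\norm{u-y},\label{eq:frob}
\end{align}
where $\norm\cdot_F$ is the Frobenius norm. Moreover, $\norm{\nabla g}\leq\Gamma$ on $C$, and $\nabla g$ is $H$-Lipschitz on $C$.
\end{lemma}
\begin{proof}
Exchanging the factors of the product one at a time gives \eqref{eq:tele}. The Jacobian $U_\ell J_{\ell-1,0}$ of $z_\ell$ has norm at most $\Gamma$ on the convex set $C$. Hence $\norm{z_\ell(u)-z_\ell(y)}\leq\Gamma\norm{u-y}$, which gives \eqref{eq:frob}. The last two claims follow from $\nabla g=J_{L,0}^Tw$, \eqref{eq:tele} and \eqref{eq:frob}.
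\end{proof}

Thus linearizing $g$ at $x$ determines its minimum up to an error of order $HR^2$, and $\kappa$ is the factor by which we want to improve on this. Smoothness alone cannot give a large improvement, see Proposition \ref{pro:black}. The additional structure we use is that the matrix in \eqref{eq:frob} is diagonal and is small in the Frobenius norm.

\subsection{Backpropagation with Noise}
The \emph{noisy gradient} of $g$ at $y$ with level $\eta>0$ is the vector $p_0$ computed by
\[ p_L=w,\qquad p_{\ell-1}=\Big(A_\ell+V_\ell\big(D_\ell(y)+\diag(\xi_\ell)\big)U_\ell\Big)^Tp_\ell\quad(\ell=L,\ldots,1), \]
where the $\xi_\ell$ are independent and
\[ \xi_\ell\sim N(0,v_\ell I),\qquad v_\ell=\frac{\eta^2\beta_\ell}{2\beta\Gamma^4}. \]
This costs one forward and one backward pass. The next lemma shows that the noisy gradient at $y$ can imitate the true gradient at any other point, at a price which does not involve the size of the network.

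\begin{lemma}\label{le:steer}
Let $u,y\in C$ and $0<\eta\leq\Gamma$. Let $P$ be the law of $(\xi_1,\ldots,\xi_L)$, and let $Q_{y\to u}$ be obtained from $P$ by shifting the mean of each $\xi_\ell$ to the diagonal of $D_\ell(u)-D_\ell(y)$. Then the noisy gradient $p_0$ at $y$ satisfies
\[ \E_{Q_{y\to u}}\norm{p_0-\nabla g(u)}^2\leq\eta^2,\qquad\text{and}\qquad \KL(Q_{y\to u}\,\|\,P)\leq\frac{H^2\norm{u-y}^2}{\eta^2}. \]
\end{lemma}
\begin{proof}
By \eqref{eq:frob} and the formula for the relative entropy of Gaussians,
\[ \KL(Q_{y\to u}\,\|\,P)=\sum_\ell\frac{\norm{D_\ell(u)-D_\ell(y)}_F^2}{2v_\ell}\leq\sum_\ell\frac{\beta_\ell\,\beta\,\Gamma^6\norm{u-y}^2}{\eta^2}=\frac{H^2\norm{u-y}^2}{\eta^2}. \]
Under $Q_{y\to u}$ we have $D_\ell(y)+\diag(\xi_\ell)=D_\ell(u)+\diag(\zeta_\ell)$ with independent $\zeta_\ell\sim N(0,v_\ell I)$. Hence $p_{\ell-1}=J_\ell(u)^Tp_\ell+e_\ell$ with $e_\ell=U_\ell^T\diag(\zeta_\ell)V_\ell^Tp_\ell$, and therefore
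\begin{equation}\label{eq:mart}
p_i=J_{L,i}(u)^Tw+\sum_{\ell>i}J_{\ell-1,i}(u)^Te_\ell .
\end{equation}
Condition on $\zeta_{\ell+1},\ldots,\zeta_L$, which determine $p_\ell$ and $e_{\ell+1},\ldots,e_L$. Then $e_\ell$ has mean zero, and its second moment is at most
\[ \sum_r\E[\zeta_{\ell r}^2]\,(V_\ell^Tp_\ell)_r^2\leq v_\ell\norm{p_\ell}^2. \]
The matrices in \eqref{eq:mart} are not random, so its terms are orthogonal in $L^2$.

Let $S=\max_i\E\norm{p_i}^2$, which is finite as the $p_i$ are polynomials in Gaussian variables. Since $\sum_\ell v_\ell=\eta^2/(2\Gamma^4)$ and $\eta\leq\Gamma$,
\[ S\leq\Gamma^2+\Gamma^2\,\frac{\eta^2}{2\Gamma^4}\,S\leq\Gamma^2+\frac S2 . \]
Thus $S\leq2\Gamma^2$. For $i=0$ the first term of \eqref{eq:mart} is $\nabla g(u)$, and we get
\[ \E\norm{p_0-\nabla g(u)}^2\leq\Gamma^2\,\frac{\eta^2}{2\Gamma^4}\,S\leq\eta^2. \qedhere\]
\end{proof}

To return from a shifted law to the true one we use a standard inequality.
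\begin{lemma}\label{le:change}
If an event $E$ has $Q(E)\geq\frac12$, then $P(E)\geq\frac14e^{-2\KL(Q\|P)}$.
\end{lemma}
\begin{proof}
With $q=Q(E)$ and $p=P(E)$, the data processing inequality gives
\[ \KL(Q\,\|\,P)\geq q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}\geq q\ln\frac1p-\ln2\geq\frac12\ln\frac1p-\ln 2. \qedhere\]
\end{proof}

\subsection{Adversarial Sample Generation with a Formal Guarantee}
Algorithm \ref{alg} is PGD with noisy gradients. It starts at $x$, halves the step size in every iteration, and ends with one step without noise.

\begin{algorithm}[h]
\caption{\label{alg}Projected gradient descent with noise in the backward pass.}
\begin{algorithmic}
\STATE INPUT: margin $g$, point $x$, set $C$, bounds $R$ and $\Gamma$, tolerance $\varepsilon>0$
\STATE $y_0=x$, \ $\eta=\varepsilon/(4R)$, \ $\lambda_t=2^t\varepsilon/(2R^2)$, \ $T=\max\{0,\lceil\log_2(4\kappa)\rceil\}$
\FOR{$t=0,\ldots,T-1$}
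\STATE draw a noisy gradient $p^{(t)}$ at $y_t$ with level $\eta$, using fresh noise
\STATE $y_{t+1}=\Pi_C\big(y_t-p^{(t)}/\lambda_t\big)$
\ENDFOR
\STATE OUTPUT: $\hat y=\Pi_C\big(y_T-\nabla g(y_T)/H\big)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Consider any network \eqref{eq:net}, any compact convex $C$ with $x\in C\subseteq B(x,R)$, any $\Gamma\geq\Gamma(C)$ and any $\varepsilon>0$. The output $\hat y\in C$ of Algorithm \ref{alg} satisfies
\[ \Pr\Big[\,g(\hat y)\leq\min_{y\in C}g(y)+\varepsilon\Big]\;\geq\;\frac14\,e^{-64\kappa^2},\qquad\text{where }\ \kappa=\frac{\beta\,\Gamma^3R^2}{\varepsilon}. \]
\end{theorem}
\begin{proof}
Let $g^*=\min_Cg$. If $\varepsilon\geq2\Gamma R$, every point of $C$ has value at most $g^*+\varepsilon$. We may thus assume $\eta\leq\Gamma$. Define the potential
\[ \Phi_t=\min_{u\in C}\Big\{g(u)+\frac{\lambda_t}2\norm{u-y_t}^2\Big\}-g^*\;\geq\;0, \]
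and note that $\Phi_0\leq\lambda_0R^2/2=\varepsilon/4$. Let $u_t$ be the lexicographically smallest global minimizer, which is a measurable function of $y_t$. The problem need not be convex, but its minimizer satisfies the first order condition
\[ \inner{\nabla g(u_t)+\lambda_t(u_t-y_t),\,u-u_t}\geq0\quad\text{for all }u\in C. \]
Equivalently, $u_t=\Pi_C\big(y_t-\nabla g(u_t)/\lambda_t\big)$. As $\Pi_C$ is $1$-Lipschitz,
\[ \norm{y_{t+1}-u_t}\leq\frac1{\lambda_t}\big\|p^{(t)}-\nabla g(u_t)\big\|. \]
We insert $u_t$ in the definition of $\Phi_{t+1}$ and use $\lambda_{t+1}=2\lambda_t$ to obtain
\begin{equation}\label{eq:step}
\Phi_{t+1}\leq\Phi_t-\frac{\lambda_t}2\norm{u_t-y_t}^2+\frac1{\lambda_t}\big\|p^{(t)}-\nabla g(u_t)\big\|^2 .
\end{equation}

Let $P$ be the law of all the noise in the algorithm. Let $Q$ be the law under which the noise of iteration $t$, given the earlier iterations, has distribution $Q_{y_t\to u_t}$. This law is used only in the analysis. Summing \eqref{eq:step} and applying Lemma \ref{le:steer} conditionally in each iteration gives
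\begin{equation}\label{eq:energy}
\E_Q\Phi_T+\sum_{t<T}\frac{\lambda_t}2\,\E_Q\norm{u_t-y_t}^2\;\leq\;\frac\varepsilon4+\frac{2\eta^2}{\lambda_0}\;=\;\frac\varepsilon2 .
\end{equation}
By the chain rule for relative entropy, Lemma \ref{le:steer} and \eqref{eq:energy},
\[ \KL(Q\,\|\,P)\leq\frac{H^2}{\eta^2}\sum_{t<T}\E_Q\norm{u_t-y_t}^2\leq\frac{H^2}{\eta^2}\cdot\frac\varepsilon{\lambda_0}=32\kappa^2. \]

The output $\hat y$ minimizes over $C$ the function
\[ q(u)=g(y_T)+\inner{\nabla g(y_T),u-y_T}+\frac H2\norm{u-y_T}^2. \]
Lemma \ref{le:basic} gives $g(u)\leq q(u)\leq g(u)+H\norm{u-y_T}^2$ on $C$, and the choice of $T$ gives $\lambda_T\geq2H$. Hence $g(\hat y)\leq q(\hat y)\leq g^*+\Phi_T$. By \eqref{eq:energy} and Markov's inequality, the event $g(\hat y)\leq g^*+\varepsilon$ has probability at least $\frac12$ under $Q$. Lemma \ref{le:change} finishes the proof.
\end{proof}

Since the probability of success is known, repeated failure of the attack is a guarantee.

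\begin{corollary}\label{co:radius}
Let $\Gamma\geq\Gamma(X\cap B(x,R))$, $\varepsilon>0$, $\delta\in(0,1)$, and let $b\geq1$ be an integer. With
\[ b\,(K-1)\,\big\lceil4e^{64\kappa^2}\ln(b/\delta)\big\rceil \]
runs of Algorithm \ref{alg} one can compute $\hat\rho$ such that, with probability at least $1-\delta$,
\[ \min\{\rho_\varepsilon(x),R\}-2^{-b}R\;\leq\;\hat\rho\;\leq\;\rho_0(x). \]
\end{corollary}
\begin{proof}
We do $b$ steps of bisection, starting from $[r_-,r_+]=[0,R]$. At the midpoint $r$ we run the algorithm $\lceil4e^{64\kappa^2}\ln(b/\delta)\rceil$ times for each $g_j$ on $C=X\cap B(x,r)$. We set $r_+=r$ if some run finds a margin of at most $\varepsilon$, and $r_-=r$ otherwise. The output is $\hat\rho=r_-$.

The inequality $r_+\geq\min\{\rho_\varepsilon(x),R\}$ holds throughout, which gives the lower bound. If $r\geq\rho_0(x)$, then $\min_Cg_j\leq0$ for some $j$, and by Theorem \ref{th:main} we set $r_-=r$ with probability at most $\delta/b$. A union bound over the $b$ steps gives the upper bound.
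\end{proof}

Note that the guarantee concerns the given deterministic network, and that the probability is taken only over the noise of the algorithm. Nothing is assumed about the data or the training. For a softplus network with $L$ hidden layers and weight matrices of norm at most one we have $\kappa\leq\alpha LR^2/(4\varepsilon)$, whatever the dimension and the width.

\subsection{Guarantees with High Precision}
The dependence on the accuracy improves from exponential to polynomial once the problem has a Lagrange multiplier which is bounded away from zero.

\begin{theorem}\label{th:fast}
Let $\lambda>0$, $\omega\in(0,1)$, $R_0=\min\{R,\Gamma/\lambda\}$ and $T=\lceil\log_2(2/\omega)\rceil$. Starting from $y_0=x$, iterate $y_{t+1}=\Pi_C(x-p^{(t)}/\lambda)$, where $p^{(t)}$ is a fresh noisy gradient at $y_t$ with level $\eta_t=2^{-t-1}\lambda R_0$. Then every solution $u$ of
\begin{equation}\label{eq:fix}
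u=\Pi_C\big(x-\nabla g(u)/\lambda\big)
\end{equation}
satisfies
\[ \Pr\big[\norm{y_T-u}\leq\omega R\big]\;\geq\;\frac14\Big(\frac\omega4\Big)^{12H^2/\lambda^2}. \]
\end{theorem}
\begin{proof}
We have $\eta_t\leq\Gamma$. Also $\norm{u-x}\leq R_0$, since $x=\Pi_C(x)$ and $\norm{\nabla g(u)}\leq\Gamma$. Let $Q$ use the law $Q_{y_t\to u}$ in iteration $t$. As $\norm{y_{t+1}-u}\leq\|p^{(t)}-\nabla g(u)\|/\lambda$, Lemma \ref{le:steer} gives $\E_Q\norm{y_t-u}^2\leq4^{-t}R_0^2$ for all $t$. It follows that
\[ \KL(Q\,\|\,P)\leq\sum_{t<T}\frac{H^2\,4^{-t}R_0^2}{\eta_t^2}=\frac{4TH^2}{\lambda^2}. \]
By Markov's inequality, $\norm{y_T-u}\leq2^{1-T}R_0\leq\omega R$ has probability at least $\frac34$ under $Q$. We conclude with Lemma \ref{le:change} and $8T\leq8\log_2(4/\omega)\leq12\ln(4/\omega)$.
\end{proof}

The global minimizer of the Lagrangian $g(y)+\frac\lambda2\norm{y-x}^2$ on $C$ solves \eqref{eq:fix}. The methods of \cite{Sinha,SinFei} apply to such a Lagrangian when $\lambda$ dominates the curvature bound. Theorem \ref{th:fast} minimizes it with a number of passes polynomial in $1/\omega$ for every fixed ratio $H/\lambda$.

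The theorem also applies to the constrained problem on $C=B(x,R)$. If a minimizer $u$ of $g$ has $\norm{\nabla g(u)}\geq\gamma>0$, then $u=x-R\,\nabla g(u)/\norm{\nabla g(u)}$, so $u$ solves \eqref{eq:fix} with $\lambda=\gamma/R$. The minimal margin is then found up to $\omega\Gamma R$ after an expected number of at most $4(4/\omega)^{12(HR/\gamma)^2}$ runs.

\section{Deterministic Evaluation of the Local Constants}\label{sec:det}
So far our guarantees have a probability of failure, and they require a bound on $\Gamma(C)$. For an unconstrained network the product of the layerwise norms can overestimate $\Gamma(C)$ by a factor exponential in the depth. We now remove both restrictions, at a cost which is polynomial instead of linear in the size of the network.

Let $n$ be the number of hidden units plus the number of classes. Take the nonzero vectors among the gradients $\nabla z_{\ell r}(x)$ and $\nabla g_j(x)$, all at the single point $x$, and normalize them to length one. Let $\mathcal A$ consist of these vectors and their negatives, so $|\mathcal A|\leq2n$. We call $y$ and $y'$ \emph{$\theta$-close} if $\inner{a,y-y'}\leq\theta$ for all $a\in\mathcal A$.

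Let $N(C,\theta)$ be the set of points which can be reached from $x$ by at most $R^2/\theta^2$ steps of the form $y'\mapsto\Pi_C(y'+\theta a)$ with $a\in\mathcal A$. It has at most $(2n+1)^{R^2/\theta^2}$ elements.

\begin{lemma}\label{le:cover}
Every $y\in C$ is $\theta$-close to a point of $N(C,\theta)$.
\end{lemma}
\begin{proof}
Start at $y'=x$. As long as some $a\in\mathcal A$ has $\inner{a,y-y'}>\theta$, take the step along $a$. Then
\[ \norm{y-\Pi_C(y'+\theta a)}^2\leq\norm{y-y'-\theta a}^2\leq\norm{y-y'}^2-\theta^2. \]
Since $\norm{y-x}\leq R$, at most $R^2/\theta^2$ steps are possible.
\end{proof}

Two $\theta$-close points can be far apart in the Euclidean norm. Nevertheless every unit of the network takes nearly the same value at both.

\begin{lemma}\label{le:close}
Let $G\geq\Gamma(C)$ and $\nu_G=1+\beta G^2R$, and let $y,y'\in C$ be $\theta$-close. If $\varphi$ is any of the functions $z_{\ell r}$ or $g_j$, and $0\leq i\leq k\leq L$, then
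\[ |\varphi(y)-\varphi(y')|\leq G\nu_G\,\theta,\qquad\norm{J_{k,i}(y)-J_{k,i}(y')}\leq G\nu_G^2\,\theta/R. \]
\end{lemma}
\begin{proof}
Up to an additive constant, $\varphi=\inner{v,h_m}$ for some layer $m$ and some $\norm v\leq1$. For $u\in C$, identity \eqref{eq:tele} gives
\[ \nabla\varphi(u)=\nabla\varphi(x)+\sum_{\ell\leq m}\sum_rq_{\ell r}\nabla z_{\ell r}(x),\qquad q_\ell=\big(D_\ell(u)-D_\ell(x)\big)V_\ell^TJ_{m,\ell}(u)^Tv. \]
The vector $q_\ell$ is the coordinatewise product of two vectors whose norms are at most $\beta_\ell GR$ and $G$, by \eqref{eq:frob}. By Cauchy-Schwarz, $\sum_{\ell,r}|q_{\ell r}|\leq\beta G^2R$. Each gradient on the right-hand side is zero or a multiple of an element of $\mathcal A$, and has norm at most $G$. Hence $|\inner{\nabla\varphi(u),y-y'}|\leq G\nu_G\theta$. Integration along the segment from $y'$ to $y$ proves the first claim.

The first claim implies $\norm{D_\ell(y)-D_\ell(y')}\leq\beta_\ell G\nu_G\theta$, as these matrices are diagonal. By \eqref{eq:tele} the Jacobians differ by at most $\beta G^3\nu_G\theta$, and $\beta G^2\leq\nu_G/R$.
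\end{proof}

Lemma \ref{le:close} assumes the bound on $\Gamma(C)$ which we want to verify. The circle is broken by growing the set continuously from $x$.

\begin{theorem}\label{th:det}
Let $\Gamma=\Gamma(C)$, $\nu=1+\beta\Gamma^2R$ and $\omega\in(0,1)$. There is a deterministic algorithm which is not given $\Gamma$, evaluates the network and its Jacobians at $\log_2(4\Gamma)\cdot n^{O(\nu^4/\omega^2)}$ points, and returns
\begin{enumerate}
\item a number $G$ with $\Gamma\leq G<4\Gamma$;
\item for each $j\neq c$, an interval of length at most $\omega\Gamma R$ which contains $\min_Cg_j$;
\item for each $j\neq c$, intervals of length at most $\omega\Gamma$ which contain $\min_C\norm{\nabla g_j}$ and the local cross-Lipschitz constant $\max_C\norm{\nabla g_j}$, respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\tau\in[0,1]$ let $C_\tau=x+\tau(C-x)$. These sets are compact and convex, contain $x$, and increase with $\tau$. We test the candidates $G=2,4,8,\ldots$ in turn. Put $M=\lceil8\nu_G^2\rceil$ and $\theta=R/M$. We accept $G$ if all $J_{k,i}$ have norm at most $G/2$ on
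\[ \bigcup_{m=0}^MN(C_{m/M},\theta). \]
This set lies in $C$, so every $G\geq2\Gamma$ is accepted. The first accepted candidate is therefore below $4\Gamma$.

Suppose that $G$ is accepted although $\Gamma>G$. The function $\tau\mapsto\Gamma(C_\tau)$ is continuous and $\Gamma(C_0)\leq G/2$. Thus $\Gamma(C_\tau)=G$ for some $\tau$. Let $m=\lfloor\tau M\rfloor$. Every $y\in C_\tau$ is within Euclidean distance $\theta$ of $C_{m/M}$. By Lemma \ref{le:cover} it is $2\theta$-close to a tested point in $C_{m/M}\subseteq C_\tau$. Lemma \ref{le:close}, applied to $C_\tau$, now gives
\[ \Gamma(C_\tau)\leq\frac G2+\frac{2G\nu_G^2}M\leq\frac{3G}4, \]
a contradiction. This proves the first item.

With the accepted $G$ we evaluate $g_j$ and $\nabla g_j$ on $N(C,\theta')$, where $\theta'=\omega R/(4\nu_G^2)$. By Lemmas \ref{le:cover} and \ref{le:close}, every point of $C$ has a partner in this set at which $g_j$ differs by at most $\omega GR/4$ and $\nabla g_j$ by at most $\omega G/4$. The set is contained in $C$. Its extreme values, extended to one side by these errors, are thus the required intervals.

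Finally, at most $\log_2(4\Gamma)$ candidates are tested and each has $\nu_G\leq16\nu$. A test uses at most $(M+1)(2n+1)^{M^2}$ points, and the last step uses at most $(2n+1)^{16\nu_G^4/\omega^2}$.
\end{proof}

For fixed $\nu$ this is a polynomial time approximation scheme. In the bisection of Corollary \ref{co:radius} we can accept a radius whenever all intervals of the second item lie above zero. This gives the conclusion of the corollary for $\varepsilon=\omega\Gamma R$ with no probability of failure. The third item evaluates the denominator of the bound in \cite[Theorem 2.1]{HeiAnd} for deep networks. It also supplies the lower bound $\gamma$ used after Theorem \ref{th:fast}.

\section{Optimality of the Guarantees}
We show that the exponent $\kappa^2$, the smoothness of the activations and the access to the interior of the network are all needed. It suffices to consider $X=\R^d$ and the following \emph{gap problem}: distinguish $\rho_0(x)\leq R$ from $\rho_\varepsilon(x)>R$, with probability of success at least $2/3$. For two classes, Theorem \ref{th:main} solves it with $e^{O(1+\kappa^2)}$ passes.

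We use the randomized gap exponential time hypothesis (Gap-ETH) \cite{Din,ManRag} in its bounded occurrence form, which follows from the usual one by the reduction of \cite{PapYan}. It asserts the following for some constants $c_0>0$, $\mu\in(0,1)$ and $\Delta\in\mathbb N$. Consider 3-CNF formulas with $d$ variables, each occurring at most $\Delta$ times. No randomized algorithm with running time $O(2^{c_0d})$ distinguishes satisfiable formulas from those in which every assignment violates at least a fraction $\mu$ of the clauses. For suitable $\mu$ and $\Delta$ this problem is unconditionally NP-hard \cite{PCP,PapYan}.

\begin{theorem}\label{th:lower}
Under Gap-ETH there is $c_1>0$ such that no randomized algorithm solves the gap problem in time $2^{c_1\kappa^2}$ times a polynomial in the size of the network. This holds already for two classes, one hidden layer of softplus units, $\Gamma=1$, and $\varepsilon/R$ bounded below by a positive constant. With ReLU units, weight matrices of norm at most one, and $\varepsilon/R$ bounded below by a positive constant, the gap problem is NP-hard.
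\end{theorem}
\begin{proof}
Take a formula with $m$ clauses. We may assume that each clause has exactly three literals, with repetitions counted, and that every variable occurs. Then $d/3\leq m\leq\Delta d/3$. For $y\in\R^d$ give the $i$-th variable the value $y_i$ and its negation the value $-y_i$. Let $t_e(y)$ be the sum of the three values in clause $e$, and put
\[ F(y)=\sum_{e}\max\{0,-1-t_e(y)\}+\Delta\sum_{i=1}^d\big(|y_i-1|+|y_i+1|-|y_i|-1\big). \]
The $i$-th bracket equals the distance of $y_i$ to $\{-1,1\}$, and the first sum is $\Delta$-Lipschitz in each coordinate. Rounding $y$ to $\{-1,1\}^d$ therefore does not increase $F$. On $\{-1,1\}^d$ the value of $F$ is twice the number of violated clauses. With $x=0$ and $R=\sqrt d$, the minimum of $F$ on $B(x,R)$ is thus $0$ in the satisfiable case and at least $2\mu m$ in the other case.

We can write $F(y)=\inner{v,\max\{0,Wy+b\}}-\Delta d$ with $m+6d$ units, where
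\[ \norm v_1=m+6\Delta d\leq19\Delta m,\qquad\norm v=O(\sqrt d),\qquad\norm W^2\leq3(\Delta+6). \]
The last bound holds because the absolute row sums of $W$ are at most $3$ and its absolute column sums are at most $\Delta+6$. Let $F_\alpha$ be obtained by replacing the ReLU by the softplus $s_\alpha$ with $\alpha=76\Delta/\mu$. The two activations differ by at most $1/\alpha$, so $|F_\alpha-F|\leq\mu m/4$. Define the margin and the tolerance by
\[ g=\frac{F_\alpha-\mu m}{\norm v\norm W},\qquad\varepsilon=\frac{\mu m}{2\norm v\norm W}=\Omega(\sqrt d). \]
(The two norms may be rounded up to integers throughout.) We have $g(x)>0$, since $F(0)=\Delta d\geq3m$. The minimum of $g$ on $B(x,R)$ is negative in the satisfiable case and at least $3\varepsilon/2$ in the other case.

The margin $g$ has the form \eqref{eq:net} with $L=1$, $A_1=0$, $U_1=W/\norm W$, $V_1=v^T/\norm v$ and $\sigma_{1r}(t)=s_\alpha(\norm Wt+b_r)/\norm W$. Hence $\Gamma=1$, $\beta=\alpha\norm W/4=O(1)$, and $\kappa=\beta d/\varepsilon=O(\sqrt d)$. For small enough $c_1$ the assumed algorithm would contradict Gap-ETH. The claim for ReLU units follows by using $F$ in place of $F_\alpha$.
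\end{proof}

The usual way to randomize PGD is to restart it from random points of the ball. No such strategy can have the guarantee of Theorem \ref{th:main}.

\begin{proposition}\label{pro:black}
An algorithm which sees only the values of $g$ and $\nabla g$ at points of $B(x,R)$ needs at least $\frac13e^{d/8}$ queries to solve the gap problem, even for one hidden unit and $\kappa=32$.
\end{proposition}
\begin{proof}
Let $x=0$, $R=1$, $\varepsilon=\frac1{32}$ and $g(y)=\frac1{16}-\sigma(\inner{v,y})$, where $\sigma(0)=0$ and $\sigma'(t)=\min\{1,\max\{0,t-\frac12\}\}$. For $\norm v\leq1$ we can take $\beta=\Gamma=1$. If $v=0$, then $g=\frac1{16}>\varepsilon$ everywhere. If $\norm v=1$, then $g(v)=-\frac1{16}$.

Fix the random bits of the algorithm and consider its $N$ queries for $v=0$. A uniformly random unit vector $v$ produces the same answers unless some query $y$ has $\inner{v,y}>\frac12$. For each query this has probability at most $e^{-d/8}$, by the standard bound $e^{-dt^2/2}$ on the measure of a spherical cap at height $t$ \cite{Ball}. The acceptance probabilities in the two cases must differ by at least $\frac13$, so $Ne^{-d/8}\geq\frac13$.
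\end{proof}

\paragraph{Outlook}
For smooth deep networks the worst-case cost of a tight guarantee is $e^{\Theta(\kappa^2)}$, conditionally on Gap-ETH for the lower bound. What makes certification expensive is thus curvature, and not size. This suggests penalizing $\beta$ and the Jacobians between layers during training, in addition to the cross-Lipschitz constant. It is open whether accurate classifiers can be trained with $\kappa$ small enough for these methods to be practical, and whether the linear cost of Theorem \ref{th:main} can be reached deterministically. Large $\ell_\infty$-balls, whose Euclidean radius grows like $\sqrt d$, will need different ideas.

\small
\begin{thebibliography}{99}
\bibitem{Anil} C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. In \emph{ICML}, 2019.
\bibitem{Aro} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang. Stronger generalization bounds for deep nets via a compression approach. In \emph{ICML}, 2018.
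\bibitem{PCP} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45:501--555, 1998.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}. Cambridge University Press, 1997.
\bibitem{BraHar} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Estimating operator norms using covering nets. arXiv:1509.05065, 2015.
\bibitem{Brau} F.~Brau, G.~Piras, M.~Pintor, and B.~Biggio. Lipschitz thinking: Ten years of certifiable-by-design robust neural networks. arXiv:2610.06252, 2026.
\bibitem{ChaDem} S.~Chatterjee and A.~Dembo. Nonlinear large deviations. \emph{Advances in Mathematics}, 299:396--450, 2016.
\bibitem{Coh} J.~Cohen, E.~Rosenfeld, and J.~Z. Kolter. Certified adversarial robustness via randomized smoothing. In \emph{ICML}, 2019.
\bibitem{CroHei} F.~Croce and M.~Hein. Reliable evaluation of adversarial robustness with an ensemble of diverse parameter-free attacks. In \emph{ICML}, 2020.
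\bibitem{DavDru} D.~Davis and D.~Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29:207--239, 2019.
\bibitem{Din} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
\bibitem{Eld} R.~Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. \emph{Geometric and Functional Analysis}, 28:1548--1596, 2018.
\bibitem{Faz} M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In \emph{NeurIPS}, 2019.
\bibitem{Froese} V.~Froese, M.~Grillo, C.~Hertrich, and M.~Stargalla. Parameterized hardness of zonotope containment and neural network verification. In \emph{ICLR}, 2026.
\bibitem{HeiAnd} M.~Hein and M.~Andriushchenko. Formal guarantees on the robustness of a classifier against adversarial manipulation. In \emph{NIPS}, 2017.
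\bibitem{Katz} G.~Katz, C.~Barrett, D.~Dill, K.~Julian, and M.~Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. In \emph{CAV}, 2017.
\bibitem{Ghost} Y.~Li, S.~Bai, Y.~Zhou, C.~Xie, Z.~Zhang, and A.~Yuille. Learning transferable adversarial examples via ghost networks. In \emph{AAAI}, 2020.
\bibitem{Mad} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.
\bibitem{ManRag} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.
\bibitem{Ney} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. In \emph{ICLR}, 2018.
\bibitem{PapYan} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{Journal of Computer and System Sciences}, 43:425--440, 1991.
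\bibitem{Ruan} W.~Ruan, X.~Huang, and M.~Kwiatkowska. Reachability analysis of deep neural networks with provable guarantees. In \emph{IJCAI}, 2018.
\bibitem{Sal} H.~Salman, G.~Yang, H.~Zhang, C.-J. Hsieh, and P.~Zhang. A convex relaxation barrier to tight robustness verification of neural networks. In \emph{NeurIPS}, 2019.
\bibitem{Shi} Z.~Shi, Q.~Jin, J.~Z. Kolter, S.~Jana, C.-J. Hsieh, and H.~Zhang. Neural network verification with branch-and-bound for general nonlinearities. In \emph{TACAS}, 2025.
\bibitem{SinFei} S.~Singla and S.~Feizi. Second-order provable defenses against adversarial attacks. In \emph{ICML}, 2020.
\bibitem{Sinha} A.~Sinha, H.~Namkoong, and J.~Duchi. Certifying some distributional robustness with principled adversarial training. In \emph{ICLR}, 2018.
\bibitem{Sze} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. In \emph{ICLR}, 2014.
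\bibitem{WeiMa} C.~Wei and T.~Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. In \emph{NeurIPS}, 2019.
\bibitem{WonKol} E.~Wong and J.~Z. Kolter. Provable defenses against adversarial examples via the convex outer adversarial polytope. In \emph{ICML}, 2018.
\bibitem{Zha} T.~Zhang. Covering number bounds of certain regularized linear function classes. \emph{Journal of Machine Learning Research}, 2:527--550, 2002.
\end{thebibliography}

\end{document}
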